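# When Is an Unpredictable Supply Harmless in Online Aggregative Games with Feedback Delays?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic regret bounds for online games with a shared constraint usually require the equilibrium to move slowly. This paper asks whether that is necessary when the motion comes from the supply, i.e., the right-hand side of the constraint. We consider strongly monotone aggregative games with one convex coupled constraint and bounded multipliers. Functions are revealed after a delay $\tau$, and messages may be of any length. The answer rests on a first-mover condition: after any change in the price of the constraint, each player is willing to adopt its new equilibrium strategy before the others do. Suppose that only the supply varies. If the condition holds with a quadratic margin, a distributed algorithm keeps all dynamic regrets and the long-term violation $\mathcal O(\tau+1)$ for every horizon $T$. Without a margin, the bound is $\mathcal O(\sqrt{(\tau+1)T})$. For identical players, the condition is also necessary for sublinear growth. For every linear-quadratic game with interior equilibria, the minimax rate is $\tau+1$, $\sqrt{(\tau+1)T}$ or $T$, according to the signs of one explicit number per player.**

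***Index Terms*— Aggregative games, dynamic regret, feedback delays, generalized Nash equilibrium, long-term constraints.**

## I. Introduction

In an aggregative game (AG), the cost of a player is affected by the others only through an aggregate of their strategies. When the players also share a limited resource, the usual solution concept is the variational generalized Nash equilibrium (v-GNE). It can be computed over a network if the game does not change [1], [2].

In online games, costs and constraints are disclosed only after the players have acted. Lu, Li and Wang [3] measured performance by a dynamic regret against the current v-GNE and by the accumulated constraint violation. Meng et al. [4] allowed time-varying constraints. Liu, Lu, Xiao, Wei and Zheng [5] introduced the AG model with feedback delays that is studied here. Bandit feedback and time-varying delays were treated in [6]–[8]. The bounds of [3]–[6] are sublinear only if the path length $\Theta^T$ of the equilibria is $o(T)$.

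However, the time-varying constraint in [5] is motivated by wind and solar supply, and its market example has a constraint $Bx\le b_t$. If $b_t$ keeps fluctuating and the constraint binds, then $\Theta^T$ is of order $T$. No algorithm can follow an unpredictable equilibrium. On the other hand, both metrics allow cancellation over time. This leads to our question: *in which games can all regrets and the violation stay small although the equilibrium cannot be followed?*

For one decision maker, arbitrary right-hand sides were studied by Valls et al. [9] against a fixed comparator, and a general obstruction was found in [10]. In a game, every player needs its own guarantee. Moreover, its regret is evaluated at the equilibrium strategies of the others, so the supply also makes its loss unpredictable. For a fixed game, the question is an instance of Blackwell approachability [11], where both fast and slow rates occur [12]. Blackwell's criterion ranges over all distributions of the supply and does not itself identify the games that satisfy it. We know of no earlier guarantee for the metrics of [5] that allows $\Theta^T$ of order $T$.

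We work with strongly monotone games, one coupled constraint and bounded multipliers. There are three contributions.

1) We introduce a first-mover condition, which involves only two prices at a time. Under it, an algorithm with one personal price per player has bounds in which the supply does not appear. Costs may drift. With fixed cost and usage functions and a positive margin, all metrics are $\mathcal O(\tau+1)$. This covers the market of [5] with an affine price, a cap on total trade and any fixed smooth convex generation costs.

2) We prove a converse for fixed games. The condition is necessary if no player may, in the long run, use more than its equilibrium share. For identical players, it is necessary for the metrics of [5] alone.

3) For every fixed linear-quadratic game with interior equilibria, we determine the minimax order of the metrics of [5] in both $T$ and $\tau$.

Our algorithms use longer messages and more evaluations of each revealed function than the algorithm of [5]. Our lower bounds hold even for centralized randomized algorithms.

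Section II sets up the problem, and Section III states the results. Examples and conclusions follow in Sections IV and V. The proofs are in the Appendix.

*Notations.* $[z]_+=\max\{z,0\}$ and $\|u\|_A^2=u^\top Au$. Constants in $\mathcal O(\cdot)$ may depend on the game and the network, but not on $T$, $\tau$ or the supplies. We write $a\asymp b$ if $a=\mathcal O(b)$ and $b=\mathcal O(a)$.

## II. Problem Formulation

The players $\mathcal V=\{1,\dots,N\}$ are the nodes of a time-varying digraph $\mathcal G_t$. In round $t$, one message of unrestricted length can be sent along each edge.

### A. AG with a time-varying supply

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$, and $\Omega=\prod_i\Omega_i$. Its cost is $J_{i,t}(x)=h_{i,t}(x_i,s(x))$, where $s(x)=\frac1N\sum_j\varphi_j(x_j)$. The shared constraint is

$$g_t(x)=\sum_{i=1}^N g_{i,t}(x_i)\le0,\qquad g_{i,t}(x_i)=c_{i,t}(x_i)-b_{i,t}\in\mathbb R .$$

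We call $c_{i,t}$ the *usage* and $b_{i,t}$ the *supply*. Player $i$ learns the functions $h_{i,t}$ and $g_{i,t}$ after choosing $x_{i,t+\tau}$. Write $\bar\tau=\tau+1$, and let $T\ge\bar\tau$. A game is *fixed* if $J_{i,t}=J_i$ and $c_{i,t}=c_i$, so that only the supplies vary.

### B. Assumptions

*Assumption 1:* The union of any $Q$ consecutive digraphs $\mathcal G_t$ is strongly connected.

*Assumption 2:*

1) Each $\Omega_i$ is nonempty, convex and compact, with diameter at most $D$.
2) The functions $h_{i,t}$, $\varphi_i$ and $g_{i,t}$ are continuously differentiable, and $g_{i,t}$ is convex. On $\Omega$, $\|\nabla_{x_i}J_{i,t}\|\le l_J$ and $\|\nabla g_{i,t}\|\le l_g$.
3) The map $F_t=(\nabla_{x_i}J_{i,t})_{i\in\mathcal V}$ is $\mu$-strongly monotone on $\Omega$, with $\mu>0$.

Set $C_g=l_gD$. For a *price* $\lambda\ge0$, the game on $\Omega$ with costs $J_{i,t}+\lambda g_{i,t}$ has a unique Nash equilibrium $\xi_t(\lambda)$. Indeed, a continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [13, Theorem 2.3.3]. The curve $\xi_t(\cdot)$ does not depend on the supplies.

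*Assumption 3:* There is a known $Y>0$ such that, for every $t$, some $y_t\in[0,Y]$ satisfies $g_t(\xi_t(y_t))\le0$ and $y_tg_t(\xi_t(y_t))=0$.

These are the KKT conditions, so $x_t^*=\xi_t(y_t)$ is the v-GNE. Supplies that satisfy Assumption 3 are called *admissible*. Their variation is not restricted.

### C. Metrics and the first-mover condition

The dynamic regret and the violation of [5] are

$$\mathcal R_i^T=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x^*_{-i,t})-J_{i,t}(x_t^*)\big),\qquad \mathcal R_g^T=\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+ .$$

We also consider the *overuse* of player $i$,

$$\mathcal U_i^T=\Big[\sum_{t=1}^T\big(g_{i,t}(x_{i,t})-g_{i,t}(x^*_{i,t})\big)\Big]_+ .$$

Since $g_t(x_t^*)\le0$, we have $\mathcal R_g^T\le\sum_i\mathcal U_i^T$. In place of $\Theta^T=\sum_{i,t}\|x^*_{i,t+1}-x^*_{i,t}\|$, we use the variation at frozen prices,

$$\Phi_i^T=\sum_{t=1}^{T-1}\max_{\lambda\in[0,Y]}\|\xi_{i,t+1}(\lambda)-\xi_{i,t}(\lambda)\| .$$

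It is independent of the supplies and vanishes in a fixed game.

When the true price is $y$, the one-round regret and overuse of a strategy $u\in\Omega_i$ are

$$r_{i,t}(u,y)=J_{i,t}(u,\xi_{-i,t}(y))-J_{i,t}(\xi_t(y)),\qquad e_{i,t}(u,y)=g_{i,t}(u)-g_{i,t}(\xi_{i,t}(y)).$$

Suppose that the price changes from $y$ to $\lambda$, and that player $i$ alone moves from the old equilibrium to the new one. At the new price, it gains

$$\Gamma_{i,t}(\lambda,y)=-r_{i,t}(\xi_{i,t}(\lambda),y)-\lambda\, e_{i,t}(\xi_{i,t}(\lambda),y).$$

*Definition 1:* The *first-mover condition* holds with margin $\kappa\ge0$ if

$$\Gamma_{i,t}(\lambda,y)\ge\kappa\, e_{i,t}(\xi_{i,t}(\lambda),y)^2\quad\text{for all }i,\ t\text{ and }\lambda,y\in[0,Y].\tag{1}$$

In a fixed game, the index $t$ is dropped from $\xi$, $r$, $e$ and $\Gamma$.

## III. Main Results

Each player keeps a queue $q_{i,t}$ and a personal price $\lambda_{i,t}=\min\{q_{i,t},Y\}$. Once the feedback of round $t$ arrives, the network spends $K$ rounds processing it. Let $d=\bar\tau+K$. For $t\le d$, set $q_{i,t}=0$ and choose any $x_{i,t}\in\Omega_i$. For $t\ge1$, the algorithm is

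$$\begin{aligned}
\hat x_{i,t}&\approx x^*_{i,t},\\
q_{i,t+d}&=\big[q_{i,t}+\beta\big(g_{i,t}(x_{i,t})-g_{i,t}(\hat x_{i,t})\big)\big]_+,\\
x_{i,t+d}&\approx\xi_{i,t}(\lambda_{i,t+d}).
\end{aligned}\tag{2}$$

Here $\beta>0$ is the learning rate, and $\approx$ selects a point of $\Omega_i$ within distance $\delta$. Thus a player raises its price when it has used more than its equilibrium share. Lemma 2 gives two implementations.

- If the revealed functions are relayed, then $K=(N-1)Q$ and $\delta=0$. Hence $d=\mathcal O(\bar\tau)$.
- If the gradients are uniformly Lipschitz, the functions need not be disclosed. Accuracy $\delta=1/T$ is reached with $K=\mathcal O(\log^2T)$ and $\mathcal O(\log^2T)$ numbers per message.

*Remark 1:* Virtual queues are a standard tool [14], and player-specific multipliers appear in budget pacing [15]. Running $d$ interleaved copies to absorb a delay is due to Weinberger and Ordentlich [16]. What is particular to (2) is that each player acts as if its own price applied to everybody. Unlike in [3]–[5], the prices are not driven to consensus.

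*Theorem 1:* Let Assumptions 1–3 and condition (1) hold. Put $\Delta_i=d(D+\Phi_i^T)+2\delta T$. Then, for every $i$ and $T$, algorithm (2) satisfies

$$\begin{aligned}
\mathcal R_i^T&\le\big(l_J+l_g(Y+\beta C_g)\big)\Delta_i+[\beta/2-\kappa]_+C_g^2T,\\
\mathcal U_i^T&\le d\,(Y/\beta+C_g)+2l_g\Delta_i .
\end{aligned}$$

*Proof:* See Appendix B.

Let $\delta\le1/T$. If $\kappa>0$, the choice $\beta=2\kappa$ gives

$$\max\{\mathcal R_i^T,\mathcal U_i^T\}=\mathcal O\big(d(1+\Phi_i^T)\big).$$

For any $\kappa\ge0$ and $T\ge d$, the choice $\beta=\sqrt{d/T}$ gives $\mathcal O(\sqrt{dT}+d\,\Phi_i^T)$. For $T<d$ this bound is trivial. Summing over the players bounds $\mathcal R_g^T$.

The next result shows what happens when the condition fails. In all lower bounds, the algorithm may be centralized and randomized and may know the game. The supplies are chosen before play.

*Theorem 2:* Consider a fixed game satisfying Assumption 2, and let $\lambda,y\in[0,Y]$.

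1) If $\Gamma_i(\lambda,y)<0$, there is $c_0>0$, independent of $T$ and $\tau$, with the following property. For every algorithm and integer $1\le n\le T/\bar\tau$, some admissible supply sequence with at most $n$ changes gives
$$\mathbb E[\mathcal R_i^T+\lambda\,\mathcal U_i^T]\ge c_0\,n\bar\tau .$$
2) If $\sum_i\Gamma_i(\lambda,y)<0$, the same holds for $\sum_i\mathcal R_i^T+\lambda\mathcal R_g^T$.

*Proof:* See Appendix C.

Taking $n=\lfloor T/\bar\tau\rfloor$ gives linear growth. Hence, in a fixed game with a given delay, all $\mathcal R_i^T$ and $\mathcal U_i^T$ can be made sublinear uniformly over admissible supplies *if and only if* (1) holds with $\kappa=0$. If the players are identical, uniqueness of $\xi(\lambda)$ makes all $\Gamma_i$ equal. The same equivalence then holds for $\mathcal R_i^T$ and $\mathcal R_g^T$.

For linear-quadratic games, no symmetry is needed and the rates can be determined.

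*Assumption 4:* The game is fixed, $F(x)=Mx+F^0$, and $c_i(x_i)=B_i^\top x_i$ with $B=(B_i)_{i\in\mathcal V}\ne0$. Moreover, $\xi(\lambda)$ is interior to $\Omega$ for all $\lambda\in[0,Y]$.

Let $M_{ii}$ be the diagonal blocks of $M$, and define

$$v=M^{-1}B,\qquad k_i=B_i^\top v_i-\tfrac12\|v_i\|^2_{M_{ii}} .$$

Define the minimax value

$$\mathcal M(T,\tau)=\inf\,\sup\ \mathbb E\max\{\mathcal R_1^T,\dots,\mathcal R_N^T,\mathcal R_g^T\}.$$

The infimum is over distributed algorithms, which may depend on the game, $T$ and $\tau$. The supremum is over admissible supplies.

*Theorem 3:* Under Assumptions 1, 2 and 4,

$$\mathcal M(T,\tau)\asymp\begin{cases}
\tau+1,&\text{if all }k_i\ge0\text{ and some }k_i>0,\\
\sqrt{(\tau+1)T},&\text{if all }k_i=0,\\
T,&\text{if some }k_i<0 .
\end{cases}$$

*Proof:* See Appendix D.

The first case goes beyond Theorem 1. One player with a strict gain suffices, because it can absorb the overuse of players who have no margin.

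*Remark 2:* For a scalar strategy with $B_i\ne0$, the inequality $k_i\ge0$ reads $0\le M_{ii}v_i/B_i\le2$. This ratio compares the equilibrium response of player $i$ to the price with its response when the others stand still. Such comparisons are the subject of the LeChatelier principle in games [17]. Thus interaction may dampen the response or even double it. If it reverses the response or more than doubles it, linear regret is unavoidable.

*Remark 3:* Bounded metrics do not certify tracking. If the true prices are independent and uniform on $\{0,Y\}$, every algorithm has $\mathbb E\|x_t-x_t^*\|^2\ge\|\xi(0)-\xi(Y)\|^2/4$ in every round. A related gap between a signed regret and convergence is known in online min-max problems [18]. Our upper bounds rely on cancellation and do not extend to the violation without cancellation used in [7].

## IV. Examples

*Example 1 (a market with a cap on total trade):* Take the prosumer model of [5] with an affine price:

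$$J_{i,t}(x)=f_{i,t}(x_i)-\Big(a_t-\alpha\sum_jx_j\Big)x_i,\qquad c_{i,t}(x_i)=x_i .$$

Here $\alpha>0$, the sets $\Omega_i$ are compact intervals, and the $f_{i,t}$ are convex and continuously differentiable. Then $F_t$ is $\alpha$-strongly monotone. We show that (1) holds with $\kappa=\alpha$.

By its optimality condition, $\xi_{j,t}(\lambda)$ minimizes $f_{j,t}(z)+\alpha z^2/2+mz$ over $\Omega_j$, where $m=\alpha\sum_l\xi_{l,t}(\lambda)-a_t+\lambda$ is common to all players. This minimizer is nonincreasing in $m$. Hence the numbers $z_j=\xi_{j,t}(y)-\xi_{j,t}(\lambda)$ are all nonnegative or all nonpositive. Each cost is $2\alpha$-strongly convex in the player's own strategy, so

$$\Gamma_{i,t}(\lambda,y)=\big[r_{i,t}(\xi_{i,t}(y),\lambda)+\lambda e_{i,t}(\xi_{i,t}(y),\lambda)\big]+\alpha z_i\sum_{j\ne i}z_j\ge\alpha z_i^2 .$$

With fixed $f_i$ and $a$, all regrets and the violation are therefore $\mathcal O(\tau+1)$ for every admissible supply. If the cap alternates between two binding levels, the path-length bounds of [3]–[6] are at least linear in $T$.

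*Example 2 (unequal weights):* In the same market, let $N=2$, $\alpha=1$, $a=0$ and $f_i(z)=z^2/2$. Replace the cap by $x_1+\nu x_2\le b_t$ with $\nu\ge1$, and take intervals large enough for Assumption 4. Then $v=(3-\nu,\,3\nu-1)/8$, $k_2>0$ and $k_1=v_1(1-3v_1/2)$. The minimax rate is $\tau+1$ for $\nu\le3$ and $T$ for $\nu>3$.

*Example 3 (strategic complements):* Let $N\ge2$, $Y=1$, $c_i(x_i)=x_i$ and

$$J_i(x)=\tfrac12x_i^2-\frac{\theta}{N-1}\,x_i\sum_{j\ne i}x_j,\qquad0\le\theta<1,$$

again on large enough intervals. All these games are strongly monotone, with $v_i=1/(1-\theta)$ and $k_i=(1/2-\theta)v_i^2$. The three cases of Theorem 3 are $\theta<1/2$, $\theta=1/2$ and $\theta>1/2$.

For $\theta<1/2$, take $\Omega_i=[-3,3]$. The margin is $\kappa=1/2-\theta$, and, uniformly in $\theta$,

$$\mathcal M(T,\tau)\asymp\min\{\bar\tau/\kappa,\ \sqrt{\bar\tau T}\}.$$

The upper bound is Theorem 1. For the lower bound, apply (7) of Lemma 4, where now $k\le2\kappa W$, with $n=\lfloor\min\{T/\bar\tau,(42\kappa)^{-2}\}\rfloor$. If this $n$ is zero, apply (6). So the dependence of Theorem 1 on the margin is sharp.

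## V. Conclusions

Under the first-mover condition, equilibrium motion caused by the supply need not be paid for in dynamic regret or long-term violation. For these metrics, the condition is exact in fixed games with identical players and in interior linear-quadratic games. In the latter, only three minimax rates occur. An equally explicit criterion for nonlinear games with different players remains open, as do several coupled constraints and messages of constant length.

## VI. Appendix

### A. Preliminary lemmas

*Lemma 1:* Let Assumption 2 hold, and put $G_t(\lambda)=g_t(\xi_t(\lambda))$. For $u\in\Omega_i$ and $\lambda,y\ge0$,

$$r_{i,t}(u,y)+y\,e_{i,t}(u,y)\ge\tfrac\mu2\|u-\xi_{i,t}(y)\|^2,\tag{3}$$

$$\mu\|\xi_t(\lambda)-\xi_t(y)\|^2\le(\lambda-y)\big(G_t(y)-G_t(\lambda)\big).\tag{4}$$

In particular, $\xi_t$ is Lipschitz with constant $\sqrt Nl_g/\mu$.

*Proof:* Strong monotonicity makes $J_{i,t}(\cdot,\xi_{-i,t}(y))+yg_{i,t}$ a $\mu$-strongly convex function. Its minimizer is $\xi_{i,t}(y)$, which gives (3). By the optimality conditions and convexity of $g_t$,

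$$F_t(\xi_t(\lambda))^\top(x-\xi_t(\lambda))+\lambda\big(g_t(x)-G_t(\lambda)\big)\ge0\quad\text{for all }x\in\Omega .$$

Take $x=\xi_t(y)$, and add the same inequality with $\lambda$ and $y$ exchanged. This gives (4). The last claim follows because $g_t$ is $\sqrt Nl_g$-Lipschitz. ∎

*Lemma 2:* Under Assumptions 1–3, algorithm (2) can be run with $K=(N-1)Q$ and $\delta=0$. Suppose further that $F_t$ and $\nabla g_t$ are uniformly Lipschitz and that the constants of the problem are known. Then any $\delta\in(0,1/2]$ can be reached with $K=\mathcal O(\log^2(1/\delta))$. In this case, each message consists of $\mathcal O(K)$ prices and values of the $\varphi_j$ and $g_{j,t}$.

*Proof:* In any $Q$ rounds, a relayed item reaches at least one new player, until all have it. Hence it reaches everyone within $(N-1)Q$ rounds. Relaying the functions proves the first claim.

For the second claim, note that any sum over the players can be computed exactly in $(N-1)Q$ rounds. Let $L$ be a Lipschitz constant of $F_t+\lambda\nabla g_t$ for all $t$ and $\lambda\in[0,Y]$. The projected step along this map, with step size $\mu/L^2$, is a contraction with factor $(1-\mu^2/L^2)^{1/2}$ and fixed point $\xi_t(\lambda)$. Each player can perform its part of the step once $s(x)$ is known. Thus $\mathcal O(\log(1/\varepsilon))$ sums give $\xi_t(\lambda)$ and $G_t(\lambda)$ to accuracy $\varepsilon$.

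Now bisect $[0,Y]$, keeping the upper half exactly when the estimate of $G_t$ at the midpoint is positive. Stop at an interval $[a,b]$ of length at most $\varepsilon$. Then $a=0$ or $G_t(a)\ge-\varepsilon$. Likewise, $b=Y$ or $G_t(b)\le\varepsilon$.

If $y_t<a$, then (4) and $G_t(y_t)\le0$ give $\mu\|\xi_t(a)-x_t^*\|^2\le Y\varepsilon$. If $y_t>b$, then $G_t(y_t)=0$, and the same bound holds for $\xi_t(b)$. Otherwise $y_t\in[a,b]$. Since $\xi_t$ is Lipschitz, $\|\xi_t(a)-x^*_t\|=\mathcal O(\sqrt\varepsilon)$ in every case. Taking $\varepsilon$ to be a small multiple of $\delta^2$ yields $\hat x_{i,t}$.

The players then relay their new prices and compute the $N$ corresponding equilibria in parallel. The computations for at most $K$ values of $t$ are active at any time. ∎

For the lower bounds in a fixed game, *imposing the price* $y\in[0,Y]$ in round $t$ means setting $b_{i,t}=c_i(\xi_i(y))$. This supply is admissible with $y_t=y$, and $g_t(x)=\sum_ie_i(x_i,y)$. Define

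$$\rho_\lambda(x,y)=\sum_i\big(r_i(x_i,y)+\lambda e_i(x_i,y)\big).$$

For imposed prices and $\lambda\in[0,Y]$,

$$\sum_{t=1}^T\rho_\lambda(x_t,y_t)\le\sum_i\mathcal R_i^T+\lambda\mathcal R_g^T\le(N+Y)\max\{\mathcal R_1^T,\dots,\mathcal R_N^T,\mathcal R_g^T\}.$$

As in [16], we divide time into *blocks* of $\bar\tau$ rounds. The strategies in a block cannot depend on the supplies of that block or of later ones.

Under Assumption 4, interiority gives $F(\xi(y))=-yB$, so $\xi(y)=\xi(0)-yv$. Expanding $J_i$ in $x_i$, we obtain

$$r_i(u,y)=-y\,e_i(u,y)+\tfrac12\|u-\xi_i(y)\|_{M_{ii}}^2,\qquad\Gamma_i(\lambda,y)=k_i(y-\lambda)^2.\tag{5}$$

Put $w_i=B_i^\top v_i$, $W=\sum_iw_i=v^\top Mv>0$ and $k=\sum_ik_i$.

*Lemma 3:* Under Assumptions 1, 2 and 4, if all $k_i\ge0$ and $k_1>0$, then $\mathcal M(T,\tau)=\mathcal O(\bar\tau)$.

*Proof:* We use an exponential potential, as in [19], with a choice of prices that keeps it from increasing. Let $d=\bar\tau+(N-1)Q$. By relaying the supplies, all players know $y_t$ before round $t+d$. We run $d$ interleaved copies of the following rule and analyze one copy.

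A player with $v_i=0$ always plays $\xi_i(0)$ and has $r_i=e_i=0$. Let $I$ be the set of the other players. Then $1\in I$, and $w_i>k_i\ge0$ for $i\in I$. Player $i\in I$ plays $\xi_i(\lambda_i)$ for a price $\lambda_i$ specified below. If the true price is $y$ and $z_i=y-\lambda_i$, then

$$e_i=w_iz_i,\qquad r_i=-\lambda_iw_iz_i-k_iz_i^2 .$$

Define

$$u_0=\sum_{i\in I}w_iz_i,\qquad u_1=r_1,\qquad u_i=-\lambda_iw_iz_i\quad(i\in I\setminus\{1\}).$$

Then $g_t(x_t)\le u_0$ and $r_i\le u_i$. Let $S_j$ be the sum of the earlier values of $u_j$ in this copy. With $\eta>0$ to be fixed, set $p_i=\exp(\eta(S_i-S_0))$ and $\omega=k_1/(YW)\le1/Y$. The prices are

$$\lambda_1=\min\{Y,1/p_1\},\qquad\lambda_i=\min\Big\{Y,\frac{1+\omega\lambda_1}{p_i+\omega}\Big\}\quad(i\ne1).$$

Let $i\ne1$. Then $1-p_i\lambda_i\ge\omega(\lambda_i-\lambda_1)=\omega(z_1-z_i)$. Equality holds unless $\lambda_i=Y$, and in that case $z_i\le0$. Hence

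$$p_iu_i+w_iz_i=w_iz_i(1-p_i\lambda_i)\le\omega w_iz_i(z_1-z_i)\le\tfrac{\omega w_i}2(z_1^2-z_i^2).$$

For player 1, we claim that

$$p_1u_1+w_1z_1=w_1z_1(1-p_1\lambda_1)-p_1k_1z_1^2\le-k_1\max\{p_1,1/Y\}z_1^2 .$$

If $p_1\ge1/Y$, this holds because $p_1\lambda_1=1$. Otherwise $\lambda_1=Y$ and $z_1\in[-Y,0]$, so $z_1\le-z_1^2/Y$. Then $w_1z_1(1-p_1Y)\le-k_1(1/Y-p_1)z_1^2$, and the claim follows.

Let $A=\sum_{i\in I}w_iz_i^2$. Adding these estimates and using $\omega W=k_1/Y$ gives

$$u_0+\sum_{i\in I}p_iu_i\le-\tfrac\omega2A-\tfrac{k_1}2p_1z_1^2 .$$

Moreover, $u_0^2\le WA$, $|u_1|\le2YW|z_1|$, and $p_i\lambda_i\le2$ for $i\ne1$. Therefore

$$u_0^2+\sum_{i\in I}p_iu_i^2\le W(1+2Y)A+4Y^2W^2p_1z_1^2 .$$

Choose

$$\eta=\min\Big\{\frac{\omega}{2W(1+2Y)},\ \frac{k_1}{8Y^2W^2},\ \frac1{WY(1+2Y)}\Big\}.$$

Then $|\eta u_j|\le1$, so $\exp(\eta u_j)\le1+\eta u_j+\eta^2u_j^2$. The two bounds above now show that $\sum_{j\in I\cup\{0\}}\exp(\eta S_j)$ never increases. Thus $S_j\le\eta^{-1}\ln(N+1)$ at all times. Summing over the copies gives $\mathcal M\le d\eta^{-1}\ln(N+1)$. ∎

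*Lemma 4:* Let Assumptions 2 and 4 hold, and let $k\ge0$. For every integer $1\le n\le T/\bar\tau$,

$$(N+Y)\mathcal M(T,\tau)\ge\bar\tau\mu Y^2\|v\|^2/8,\tag{6}$$

$$(N+Y)\mathcal M(T,\tau)\ge\bar\tau Y^2\Big(\frac{W\sqrt n}{168}-\frac{kn}{16}\Big).\tag{7}$$

*Proof:* Fix an algorithm. It suffices to find imposed prices and a number $\lambda\in[0,Y]$ for which $\mathbb E\sum_t\rho_\lambda(x_t,y_t)$ is at least the stated bound. By (3), $\rho_\lambda(x,\lambda)\ge\frac\mu2\|x-\xi(\lambda)\|^2\ge0$.

For (6), impose one price $\lambda\in\{0,Y\}$ in all rounds. The first block is played independently of this choice. Averaging over the two choices gives (6).

For (7), let $\pi(x)=B^\top(\xi(0)-x)/W$. By (5),

$$\rho_\lambda(x,y)=(\lambda-y)W(y-\pi(x))+\tfrac12\sum_i\|x_i-\xi_i(y)\|^2_{M_{ii}}.\tag{8}$$

This function is convex in $x$. It is quadratic in $y$ with leading coefficient $-k$, and it is nonnegative at $y=\pi(x)$.

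Given signs $\sigma_1,\dots,\sigma_n\in\{\pm1\}$, we define the price $y^j$ of block $j$ recursively. Let $\bar x^j$ be the expected average strategy profile in block $j$ under the earlier prices. It is a deterministic function of $\sigma_1,\dots,\sigma_{j-1}$. Put $\pi_j=\pi(\bar x^j)$ and

$$y^j=\begin{cases}\pi_j+\sigma_jY/4,&Y/4\le\pi_j\le3Y/4,\\3Y/8,&\pi_j<Y/4,\\5Y/8,&\pi_j>3Y/4.\end{cases}$$

Call the block *inner* in the first case and *outer* otherwise. Let $\epsilon_j=W(y^j-\pi_j)$, $Z=\sum_j\epsilon_j$ and $H=\sum_{j\text{ outer}}|\epsilon_j|$.

Now let the signs be independent and uniform. In an inner block, $\epsilon_j=\sigma_jWY/4$, and the mean of $\rho_{Y/2}(\bar x^j,y^j)$ over $\sigma_j$ is at least $-kY^2/16$. In an outer block, (8) gives $\rho_{Y/2}(\bar x^j,y^j)\ge Y|\epsilon_j|/8$. There we also have $|\epsilon_j|\ge WY/8$, so $|\epsilon_j-\sigma_jWY/4|\le3|\epsilon_j|$. Consequently,

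$$\mathbb E_\sigma\sum_j\rho_{Y/2}(\bar x^j,y^j)\ge\frac Y8\mathbb E_\sigma H-\frac{nkY^2}{16},\qquad|Z|\ge\frac{WY}4\Big|\sum_j\sigma_j\Big|-3H .$$

Choose $\lambda=Y/2+(Y/24)\operatorname{sgn}Z$. By (8),

$$\sum_j\rho_\lambda(\bar x^j,y^j)=\sum_j\rho_{Y/2}(\bar x^j,y^j)+Y|Z|/24 .$$

When the two preceding bounds are inserted, the terms in $H$ cancel. The sum $\sum_j\sigma_j$ has second moment $n$ and fourth moment at most $3n^2$. Hölder's inequality therefore gives $\mathbb E_\sigma|\sum_j\sigma_j|\ge\sqrt{n/3}$. Since $96\sqrt3<168$, some sign sequence satisfies

$$\sum_j\rho_\lambda(\bar x^j,y^j)\ge Y^2\big(W\sqrt n/168-kn/16\big).$$

Fix this sequence. It determines $\lambda$ and all $y^j$ before play. Impose $y^j$ in block $j$, and impose $\lambda$ after block $n$. By Jensen's inequality, block $j$ contributes at least $\bar\tau\rho_\lambda(\bar x^j,y^j)$ in expectation. The later rounds contribute nonnegative terms. This proves (7). ∎

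### B. Proof of Theorem 1

Fix $i$, and write $q_t=q_{i,t}$ and $\lambda_t=\lambda_{i,t}$. Let $a_t=\|x_{i,t}-\xi_{i,t}(\lambda_t)\|$. For $t\le d$, we have $a_t\le D$. For $t>d$,

$$a_t\le\delta+\sum_{l=t-d}^{t-1}\|\xi_{i,l+1}(\lambda_t)-\xi_{i,l}(\lambda_t)\| .$$

Hence $\sum_{t\le T}(a_t+\delta)\le\Delta_i$. Define

$$r_t=r_{i,t}(\xi_{i,t}(\lambda_t),y_t),\qquad e_t=e_{i,t}(\xi_{i,t}(\lambda_t),y_t),\qquad\hat e_t=g_{i,t}(x_{i,t})-g_{i,t}(\hat x_{i,t}),$$

and let $\varepsilon_t=l_g(a_t+\delta)$. Then $|e_t|,|\hat e_t|\le C_g$ and $|\hat e_t-e_t|\le\varepsilon_t$. In particular, $\hat e_t^2\le e_t^2+2C_g\varepsilon_t$.

We first bound the regret. Let $\psi(q)=\int_0^q\min\{z,Y\}\,dz$ for $q\in\mathbb R$. This function is nonnegative, its derivative is 1-Lipschitz, and $\psi([q]_+)\le\psi(q)$. Since $\psi'(q_t)=\lambda_t$,

$$\psi(q_{t+d})\le\psi(q_t)+\beta\lambda_t\hat e_t+\beta^2\hat e_t^2/2 .$$

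Condition (1) states that $r_t\le-\lambda_te_t-\kappa e_t^2$. Therefore

$$r_t\le\frac{\psi(q_t)-\psi(q_{t+d})}\beta+(Y+\beta C_g)\varepsilon_t+(\beta/2-\kappa)e_t^2 .$$

Since $q_1=\dots=q_d=0$, the first term has a nonpositive sum over $t\le T$. Together with $\mathcal R_i^T\le\sum_t(r_t+l_Ja_t)$, this gives the regret bound.

We next bound the overuse. By (1) and (3), $r_t+\lambda_te_t\le0\le r_t+y_te_t$, so $(\lambda_t-y_t)e_t\le0$. Also, $e_t=0$ when $\lambda_t=y_t$. Thus $e_t\le0$ whenever $\lambda_t=Y$.

It follows that $q_{t+d}\le q_t+\beta\varepsilon_t$ if $q_t>Y$. If $q_t\le Y$, then $q_{t+d}\le Y+\beta C_g$. By induction,

$$q_t\le Y+\beta C_g+\beta\sum_{l<t,\ l\equiv t\ (\mathrm{mod}\ d)}\varepsilon_l .$$

Since $\beta\hat e_t\le q_{t+d}-q_t$,

$$\sum_{t=1}^T\hat e_t\le\frac1\beta\sum_{t=T+1}^{T+d}q_t\le d(Y/\beta+C_g)+l_g\Delta_i .$$

Replacing $\hat x_{i,t}$ by $x^*_{i,t}$ adds at most $l_g\delta T\le l_g\Delta_i$. This gives the bound on $\mathcal U_i^T$. ∎

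### C. Proof of Theorem 2

Let $I=\{i\}$ in part 1), and $I=\mathcal V$ in part 2). Let $\rho$ be the sum defining $\rho_\lambda$, restricted to $I$. Put

$$\gamma=-\sum_{j\in I}\Gamma_j(\lambda,y)>0,\qquad L=\sqrt N(l_J+Yl_g).$$

For $x\in\Omega$, write $a=\|x_I-\xi_I(\lambda)\|$. By (3) and Lipschitz continuity,

$$\rho(x,\lambda)\ge\mu a^2/2,\qquad\rho(x,y)\ge\gamma-La .$$

Let $p=\min\{1/2,\mu\gamma/(2L^2)\}$. Independently in each of the first $n$ blocks, impose $y$ with probability $p$ and $\lambda$ otherwise. Impose $\lambda$ afterwards. The supply then changes at most $n$ times.

In each round of the first $n$ blocks, $x_t$ is independent of the current price. Given $x_t$, the expectation of $\rho(x_t,y_t)$ is therefore at least

$$\mu a^2/4-pLa+p\gamma\ge p\gamma-p^2L^2/\mu\ge p\gamma/2 .$$

The later rounds contribute nonnegative terms. Hence some realization of the prices gives $\mathbb E\sum_t\rho(x_t,y_t)\ge n\bar\tau p\gamma/2$. The sum is at most $\mathcal R_i^T+\lambda\,\mathcal U_i^T$ in part 1), and at most $\sum_i\mathcal R_i^T+\lambda\mathcal R_g^T$ in part 2). Take $c_0=p\gamma/2$. ∎

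### D. Proof of Theorem 3

Let $n=\lfloor T/\bar\tau\rfloor\ge T/(2\bar\tau)$.

If all $k_i\ge0$ and one is positive, relabel the players so that $k_1>0$. Lemma 3 and (6) give $\mathcal M\asymp\bar\tau$.

If all $k_i=0$, then (5) shows that (1) holds with $\kappa=0$. Theorem 1, with $d=\mathcal O(\bar\tau)$ and $\Phi_i^T=\delta=0$, gives $\mathcal M=\mathcal O(\sqrt{\bar\tau T})$. Inequality (7) with $k=0$ gives the matching lower bound.

If $k_i<0$, then $\Gamma_i(0,Y)<0$ by (5). Part 1) of Theorem 2 with $\lambda=0$ gives $\mathcal M\ge c_0T/2$. Conversely, every algorithm satisfies $\mathcal R_j^T\le l_JDT$ for all $j$ and $\mathcal R_g^T\le NC_gT$. ∎

## References

[1] S. Liang, P. Yi, and Y. Hong, "Distributed Nash equilibrium seeking for aggregative games with coupled constraints," *Automatica*, vol. 85, pp. 179–185, 2017.

[2] G. Belgioioso, A. Nedić, and S. Grammatico, "Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2061–2075, 2021.

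[3] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2289–2296, 2021.

[4] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv:2105.06200, 2021.

[5] P. Liu, K. Lu, F. Xiao, B. Wei, and Y. Zheng, "Online distributed learning for aggregative games with feedback delays," *IEEE Trans. Autom. Control*, vol. 68, pp. 6385–6392, 2023.

[6] M. Meng, X. Li, and J. Chen, "Decentralized Nash equilibria learning for online game with bandit feedback," arXiv:2204.09467, 2022.

[7] B. Liu, G. Wen, X. Fang, T. Huang, and G. Chen, "Distributed online generalized Nash equilibrium learning in multi-cluster games: A delay-tolerant algorithm," arXiv:2407.03578, 2024.

[8] O. Odeyomi, T. Ogunfunmi, and A. Laba, "Differentially private online distributed aggregative games with time-varying and non-identical communication and feedback delays," arXiv:2512.12344, 2025.

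[9] V. Valls, G. Iosifidis, D. J. Leith, and L. Tassiulas, "Online convex optimization with perturbed constraints," arXiv:1906.00049, 2019.

[10] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, pp. 569–590, 2009.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, pp. 1–8, 1956.

[12] S. Mannor and V. Perchet, "Approachability, fast and slow," in *Proc. 26th Conf. Learning Theory*, 2013.

[13] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[14] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[15] S. R. Balseiro and Y. Gur, "Learning in repeated auctions with budgets: Regret minimization and equilibrium," *Management Science*, vol. 65, no. 9, 2019.

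[16] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, pp. 1959–1976, 2002.

[17] A. Alexandrov and Ö. Bedre-Defolie, "LeChatelier–Samuelson principle in games and pass-through of shocks," *J. Econ. Theory*, vol. 168, 2017.

[18] A. Vyas and B. Bullins, "Online min-max optimization: From individual regrets to cumulative saddle points," arXiv:2602.10565, 2026.

[19] N. Cesa-Bianchi and G. Lugosi, "Potential-based algorithms in on-line prediction and game theory," *Machine Learning*, vol. 51, pp. 239–261, 2003.
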